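\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\OA}{\operatorname{OA}}
\newcommand{\SOA}{\operatorname{SOA}}
\newcommand{\GF}{\operatorname{GF}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}

\title{Bounds on the run size of strong orthogonal arrays\\ of strength five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At strength three, the largest strong orthogonal array of a given run size has
at most one factor fewer than the largest ordinary orthogonal array. He and Tang
[\textit{Ann. Statist.} \textbf{42} (2014) 1347--1360] characterized when that
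factor is lost, and asked how far their results extend to higher strengths. We
show that at strength five the loss can be a constant fraction of the factors.
For all sufficiently large $m$, an $\SOA(n,m,32,5)$, linear or not, has
$n\ge(5m^2-2m)/3$, whereas an $\OA(m^2,m,2,5)$ exists for infinitely many $m$.
In the other direction, we construct an $\SOA(2m^2,m,32,5)$ for $m=2^k$ and
every even $k\ge6$, with about half the runs of the best infinite family
previously known. We also improve the generalized Rao bound by a constant factor
for every fixed base and every fixed odd strength of at least five, when $m$ is
large.
\end{abstract}

\section{Introduction}\label{sec1}

A computer experiment with many inputs cannot fill its whole design region, and
its runs are therefore usually chosen to be evenly spread in projections of low
dimension. Latin hypercubes do this in one dimension [McKay, Beckman and Conover
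(1979)], and designs based on orthogonal arrays of strength $t$ do it in $t$
dimensions [Owen (1992), Tang (1993)]. The strong orthogonal arrays of He and
Tang (2013) are in addition stratified on finer grids in fewer than $t$
dimensions. They extend the nets of quasi-Monte Carlo integration [Niederreiter
(1987)] to general run sizes.

One would like to know what the finer stratification costs. Let $f(n,s,t)$ and
$h(n,s,t)$ be the largest numbers of factors in an $\OA(n,m,s,t)$ and in an
$\SOA(n,m,s^t,t)$, respectively. He and Tang (2013) proved that
\begin{equation}\label{eq1}
f(n,s,3)-1\le h(n,s,3)\le f(n,s,3).
\end{equation}
He and Tang (2014) then showed that an $\SOA(n,m,s^3,3)$ exists exactly when some
$\OA(n,m,s,3)$ is semi-embeddable, a property enjoyed by every array to which one
more column can be added. A linear version is due to Bierbrauer, Edel and Schmid
(2002). He and Tang (2014, Section~5) raised the question of extending this
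theory to higher strengths.

At strength five, the general construction of He and Tang (2013) keeps only about
half of the factors of an orthogonal array. The known bounds do not say whether a
loss of this order is necessary. Take $s=2$. Rao's (1947) bound for ordinary
arrays is $n\ge m^2-m+2$, and the codes of Kerdock (1972) give $n=m^2$ for
infinitely many $m$. For strong orthogonal arrays, the generalized Rao bound of
Martin and Stinson (1999a) is again $m^2+O(m)$. There is also a linear
programming bound [Martin and Stinson (1999b)], but we know of no improvement of
the leading term derived from it; see Schmidt and Wei\ss{} (2023) for a recent
account of general bounds. The best infinite families known to us have $n$ close
to $4m^2$. They were obtained from binary linear codes of minimum distance six by
Helleseth, Kl{\o}ve and Levenshtein (2003) and by Bierbrauer and Edel (2005).

This paper narrows the range of the constant from $[1,4]$ to $[5/3,2]$. Our main
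result is that every $\SOA(n,m,32,5)$ with $m$ sufficiently large has
$n\ge(5m^2-2m)/3$. At large run sizes of Kerdock arrays, more than 22 percent of
the factors are therefore lost, whatever method of construction is used. Thus
(\ref{eq1}) does not extend to strength five even in the asymptotic form
$h=(1-o(1))f$. We complement the bound with a family of arrays having $n=2m^2$,
the smallest being an $\SOA(8192,64,32,5)$. We do not determine the exact
constant.

Section~\ref{sec2} fixes notation and recalls some known facts.
Section~\ref{sec3} presents the lower bound for strength five, together with a
weaker bound that holds for any base and any odd strength of at least five. The
construction is in Section~\ref{sec4}, and Section~\ref{sec5} discusses what
remains open. The longer proofs are collected in the Appendix.

\section{Notation and background}\label{sec2}

An $\OA(n,m,s,t)$ is an $n\times m$ matrix on $s$ levels in which any $t$ columns
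contain every level combination equally often. Rows are called runs and columns
are called factors. Now take an $n\times m$ matrix with entries in
$\{0,\ldots,s^t-1\}$, and write the entry of factor $i$ in run $r$ in base $s$ as
\[
x_{i1}(r)s^{t-1}+x_{i2}(r)s^{t-2}+\cdots+x_{it}(r).
\]
We call $x_{il}$ the $l$th digit of factor $i$. The matrix is a strong orthogonal
array $\SOA(n,m,s^t,t)$ if, for all nonnegative integers $u_1,\ldots,u_m$ with
sum $t$, the $t$ digits $x_{il}$ with $l\le u_i$ take every combination of values
equally often. In particular, for $m\ge t$ the first digits form an
$\OA(n,m,s,t)$, which we call the \emph{underlying array}. The digits form an
ordered, or generalized, orthogonal array, and an $\SOA(s^{w+t},m,s^t,t)$ is
equivalent to a $(w,w+t,m)$-net in base $s$ [Lawrence (1996), Mullen and Schmid
(1996), He and Tang (2013)]. Our results therefore apply to these objects too.

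For an $m\times t$ matrix $\theta=(\theta_{il})$ over $\Z_s$, put
\[
\chi_\theta(r)=\exp\Bigl(\frac{2\pi\sqrt{-1}}{s}\sum_{i,l}\theta_{il}x_{il}(r)\Bigr).
\]
The \emph{weight} of $\theta$ is the sum over $i$ of the largest $l$ with
$\theta_{il}\ne0$, a zero row contributing $0$. The weight of a sum is at most
the sum of the weights. A distribution on a finite abelian group is uniform
exactly when all nontrivial characters have mean zero, which gives the following
standard criterion.

\begin{lem}\label{lem1}
The matrix is an $\SOA(n,m,s^t,t)$ if and only if $\sum_r\chi_\theta(r)=0$ for
every nonzero $\theta$ of weight at most $t$.
\end{lem}

When $s=2$ we code all digits by $\pm1$, and write $a_i$ and $b_i$ for the first
two digits of factor $i$. Lemma~\ref{lem1} then says that the product of any
nonempty set of digits of weight at most $t$ has mean zero. For example, $a_i$
has weight one, while $b_i$ and $a_ib_i$ have weight two.

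For $t=2e+1$, Rao's bound for an $\OA(n,m,s,t)$ is
\begin{equation}\label{eq2}
n\ge\sum_{j=0}^e\binom mj(s-1)^j+\binom{m-1}{e}(s-1)^{e+1}
=\bigl(1+O(1/m)\bigr)\,s(s-1)^e\binom me ,
\end{equation}
where $s$ and $e$ are fixed. The generalized Rao bound for strong orthogonal
arrays has the same leading term. For $s=2$ and $t=5$, (\ref{eq2}) reads
$n\ge m^2-m+2$. For even $k\ge4$, the Kerdock code of length $2^k$ is an
$\OA(4^k,2^k,2,5)$ [Hedayat, Sloane and Stufken (1999), Chapter~5]. Hence
\begin{equation}\label{eq3}
f(4^k,2,5)=2^k\qquad\mbox{for even }k\ge4 .
\end{equation}

\section{Bounding the run size of strong orthogonal arrays}\label{sec3}

The following is the main result of the paper. It assumes neither that the array
is linear nor that $n$ is a power of two.

\begin{teo}\label{teo1}
Suppose that an $\SOA(n,m,32,5)$ exists.
\begin{itemize}
\item[(i)] If $m\ge26$, then $n>4m(m-1)/3$.
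\item[(ii)] If $m$ is sufficiently large, then $n\ge(5m^2-2m)/3$.
\end{itemize}
\end{teo}

Comparing this with (\ref{eq3}) separates strong from ordinary orthogonal arrays.

\begin{cor}\label{cor1}
Let $n=4^k$ with $k$ even. If $k\ge6$, then
$h(n,2,5)\le\sqrt{3/4}\,f(n,2,5)+1$. If $k$ is sufficiently large, then
$h(n,2,5)\le\sqrt{3/5}\,f(n,2,5)+1$.
\end{cor}

For instance, $f(4096,2,5)=64$, while Theorem~\ref{teo1}(i) gives
$h(4096,2,5)\le55$. At strength three, one spare column in an orthogonal array
guarantees a strong orthogonal array with the remaining number of factors. At
strength five, one may set aside a fifth of the columns of a large Kerdock array,
and there is still no strong orthogonal array with the remaining parameters.

The proof of Theorem~\ref{teo1} turns on a familiar notion from factorial design.

\begin{defin}\label{def1}
An array with levels $\pm1$ is a \emph{foldover} if its runs can be split into
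pairs such that the two runs of each pair are negatives of each other.
\end{defin}

\begin{prop}\label{prop1}
If $m\ge5$ and the underlying array of an $\SOA(n,m,32,5)$ is a foldover, then
\[
n\ge m^2-m+2+\frac{2m^3}{3m-2}\ge\frac{5m^2-2m}{3}.
\]
\end{prop}

\begin{prop}\label{prop2}
An $\OA(n,m,2,5)$ is a foldover in each of the following cases:
\begin{itemize}
\item[(i)] $m\ge26$ and $n\le4m(m-1)/3$;
\item[(ii)] $m$ is sufficiently large and $n\le1.7m^2$.
\end{itemize}
\end{prop}

Theorem~\ref{teo1} follows at once. If the underlying array is a foldover, both
bounds come from Proposition~\ref{prop1}, and otherwise they come from
Proposition~\ref{prop2}.

The two propositions are proved in the Appendix, but the source of the extra term
in Proposition~\ref{prop1} is easily described. Bounds of Rao type count mutually
orthogonal vectors, here mainly the interactions $a_ja_l$. The $m^2$ products
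$b_ia_j$ are orthogonal to all these interactions. They cannot simply be added to
the count, because their orthogonality to one another would require strength six.
However, the inner product of $b_ia_j$ with $b_{i'}a_l$ is also that of
$b_ib_{i'}$ with $a_ja_l$, and Bessel's inequality limits how many of these can
be large. So the products $b_ia_j$ span a space whose dimension is of order
$m^2$. For linear arrays, this is a binary form of the counting argument by which
Ruzsa (1993) bounded from below the sum of a Sidon set and an arbitrary set.
Proposition~\ref{prop2} is an analogue for strength five of the theorem of Butler
(2007) that a two-level array of strength three with more than $n/3$ factors is a
foldover.

If one does not ask for a good constant, the foldover structure can be dispensed
with, and the idea works much more generally.

\begin{teo}\label{teo2}
For all integers $s\ge2$ and $e\ge2$ there is an $\varepsilon>0$, depending only
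on $s$ and $e$, such that every $\SOA(n,m,s^{2e+1},2e+1)$ with $m$ sufficiently
large satisfies
\[
n\ge(1+\varepsilon)\,s(s-1)^e\binom me .
\]
\end{teo}

Thus the generalized Rao bound is not asymptotically attained at any odd strength
of five or more. The condition $e\ge2$ cannot be dropped. Indeed, if a Hadamard
matrix of order $m+1\ge4$ exists, then its foldover is an $\OA(2m+2,m+1,2,3)$,
and (\ref{eq1}) gives an $\SOA(2m+2,m,8,3)$.

\section{Construction of $\SOA(2^{2k+1},2^k,32,5)$}\label{sec4}

We now show that the constant $5/3$ in Theorem~\ref{teo1} cannot be raised
above~$2$.

\begin{teo}\label{teo3}
For every even $k\ge6$ there is an $\SOA(2^{2k+1},2^k,32,5)$, and hence a
$(2k-4,2k+1,2^k)$-net in base $2$.
\end{teo}

The nets of Bierbrauer and Edel (2005) correspond to
$\SOA(2^{2k+2},2^k+1,32,5)$'s, so we use half the runs and give up one factor.
Let $N(m)$ be the least run size of an $\SOA(n,m,32,5)$.
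Theorems~\ref{teo1} and~\ref{teo3} combine as follows.

\begin{cor}\label{cor2}
We have $5/3\le\liminf_{m\to\infty}N(m)/m^2\le2$. The corresponding lower limit
for $\OA(n,m,2,5)$'s is $1$.
\end{cor}

The first digits of our arrays come from the description of the Kerdock code over
$\Z_4$ by Hammons et al.\ (1994), and the run size is doubled to make room for
the second digits. The work lies in choosing the latter.

Let $F=\GF(2^{k-1})$ and let $\Tr$ be the trace from $F$ to $\GF(2)$. Since $k-1$
is odd, $\Tr(1)=1$. Subspaces and linear independence in $F$ are always over
$\GF(2)$.

\begin{defin}\label{def2}
A \emph{seed} consists of a subspace $V$ of index four in $F$ and, for each coset
$\alpha$ of $V$, elements $d_\alpha,p_\alpha,y_\alpha,S_\alpha$ of $F$ with the
following properties.
\begin{itemize}
\item[(a)] The four elements $d_\alpha$ are distinct and lie outside $V$.
\item[(b)] We have $p_\alpha\ne0$, $\Tr(p_\alpha v)=0$ for all $v\in V$,
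$\Tr(y_\alpha)=0$ and $y_\alpha^2+y_\alpha=p_\alpha d_\alpha$.
\item[(c)] Put $\lambda_\alpha=p_\alpha/d_\alpha$ and
$\lambda'_\alpha=y_\alpha^2/d_\alpha^2$. For distinct cosets $\alpha,\beta$ and
for $i\in\alpha$, $j\in\beta$,
\[
\Tr\bigl(\lambda_\alpha(S_\alpha+S_\beta)\bigr)
=\Tr\bigl(\lambda'_\alpha(S_\alpha+S_\beta)\bigr)
=1+\Tr\bigl(p_\alpha(i+d_\alpha+j+d_\beta)\bigr).
\]
\end{itemize}
\end{defin}

By (b), the right-hand side in (c) depends only on $\alpha$ and $\beta$. So (c)
consists of 24 binary equations, however large the field is.

\begin{lem}\label{lem2}
A seed exists for every even $k\ge6$.
\end{lem}

\begin{table}[t]
\centering
\caption{A seed for $k=6$, where $\zeta^5=\zeta^2+1$. The cosets of $V$ are
labeled by the values of $\Tr(x)$ and $\Tr(\zeta^{22}x)$.}\label{table1}
\medskip
\begin{tabular}{cccccccc}
\hline
$\alpha$ & $d_\alpha$ & $p_\alpha$ & $y_\alpha$ & $S_\alpha$ &
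$\lambda_\alpha$ & $\lambda'_\alpha$ & $\alpha+d_\alpha$\\
\hline
00 & $\zeta^{15}$ & $1$ & $\zeta^{25}$ & $0$ & $\zeta^{16}$ & $\zeta^{20}$ & 01\\
01 & $\zeta^{2}$ & $1$ & $\zeta^{27}$ & $\zeta^6+\zeta^7$ & $\zeta^{29}$ & $\zeta^{19}$ & 00\\
10 & $\zeta^{24}$ & $\zeta^{22}$ & $\zeta^{25}$ & $\zeta^6$ & $\zeta^{29}$ & $\zeta^{2}$ & 00\\
11 & $\zeta^{30}$ & $1$ & $\zeta^{19}$ & $\zeta^7$ & $\zeta$ & $\zeta^{9}$ & 10\\
\hline
\end{tabular}
\end{table}

Table~\ref{table1} gives a seed for $k=6$. Given any seed, choose for each
$\alpha$ an element $C_\alpha$ with
\begin{equation}\label{eq4}
\Tr(\lambda_\alpha C_\alpha)=\Tr(\lambda'_\alpha C_\alpha)=1,\qquad
C_\alpha\ne S_\alpha+S_\beta\quad\mbox{for all }\beta .
\end{equation}
This is possible because $\lambda_\alpha$ and $\lambda'_\alpha$ are nonzero, so
that the two equations have at least $|F|/4\ge8$ solutions. Extend $C_\alpha$ to
a linearly independent triple $C_\alpha,C'_\alpha,C''_\alpha$.

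Make $\Gamma=\Z_4\times F\times F\times\Z_2$ into an abelian group by
\[
(\gamma,x,S,\eta)+(\gamma',x',S',\eta')
=(\gamma+\gamma',\,x+x',\,S+S'+xx',\,\eta+\eta').
\]
It has exponent four and order $2^{2k+1}$. The runs of our array are the
$2^{2k+1}$ homomorphisms $\varphi:\Gamma\to\Z_4$. Let $G_1$ and $G_2$ be the two
coordinates of the Gray map, whose values at $0,1,2,3$ are $1,1,-1,-1$ and
$1,-1,-1,1$, respectively. For $g\in\Gamma$ and $\nu=1,2$, let $[g]_\nu$ be the
column with entry $G_\nu(\varphi(g))$ in run $\varphi$. For $i\in\alpha$ and
$C\in F$, put
\[
g_i=(1,i,0,0),\qquad w_i=(1,i+d_\alpha,S_\alpha,1),\qquad \rho(C)=(0,0,C,0).
\]
The factors are the $2^k$ pairs $(i,\nu)\in F\times\{1,2\}$. For $i\in\alpha$,
the five digits of factor $(i,\nu)$ are, in order,
\begin{equation}\label{eq5}
[g_i]_\nu,\qquad[w_i]_\nu,\qquad[\rho(C_\alpha)]_1,\qquad
[\rho(C'_\alpha)]_1,\qquad[\rho(C''_\alpha)]_1 .
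\end{equation}
We verify in the Appendix that (\ref{eq5}) defines a strong orthogonal array of
strength five. With Table~\ref{table1}, it is an $\SOA(8192,64,32,5)$.

\section{Discussion and future work}\label{sec5}

At strength three, the existence problems for strong and ordinary orthogonal
arrays differ by at most one factor. Corollary~\ref{cor1} shows that at strength
five they already differ in the leading term. This is a restriction on the
parameters, and no better choice of the underlying array can remove it.

The first open question is the value of the lower limit in Corollary~\ref{cor2}.
The argument of Proposition~\ref{prop1} can be close to sharp only if the
products of the odd parts of the second digits, as defined in its proof, lie
almost entirely in the span of the interactions $a_ja_l$. We know of no arrays
approaching that bound and suspect that the answer is $2$, but we have no proof.

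Our proof of Proposition~\ref{prop2}(ii) needs a very large $m$; it works for
$m\ge10^{25}$, a value we have not tried to reduce. For arrays of practical size,
the applicable results are Theorem~\ref{teo1}(i) and Proposition~\ref{prop1}. A
more economical proof would be useful.

Finally, Theorem~\ref{teo2} separates $h$ from $f$ only where ordinary arrays are
known to approach Rao's bound, as the Kerdock arrays do. Whether $h(n,s,t)$ falls
short of $f(n,s,t)$ by a constant fraction for other $s$ and other odd $t\ge5$ is
not settled here.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Proposition~\ref{prop1}]
For functions on the runs, use the inner product
$\ip{\phi}{\psi}=n^{-1}\sum_r\phi(r)\psi(r)$. Let $\bar r$ be the run paired
with $r$, so that $a_j(\bar r)=-a_j(r)$ for all $j$. Call $\phi$ odd if
$\phi(\bar r)=-\phi(r)$ for all $r$.

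Let $\Psi$ consist of the constant $1$ and the products $a_ja_l$ with $j<l$. Let
$\beta_1,\ldots,\beta_{2m}$ be the functions $b_i$ and $a_ib_i$. By
Lemma~\ref{lem1}, $\Psi$ is an orthonormal set of size $D=(m^2-m+2)/2$, and the
$\beta_p$ are orthonormal. Let
\[
o_p(r)=\{\beta_p(r)-\beta_p(\bar r)\}/2
\]
be the odd part of $\beta_p$, that is, its orthogonal projection onto the odd
functions. For each $i$ and $r$, exactly one of $b_i$ and $a_ib_i$ changes sign
between $r$ and $\bar r$. Hence
\begin{equation}\label{A1}
\sum_p o_p(r)^2=m\qquad\mbox{for every }r .
\end{equation}
On ordered pairs of runs define
\[
X(r,z)=\sum_ja_j(r)a_j(z),\qquad
U(r,z)=\sum_{\psi\in\Psi}\psi(r)\psi(z),\qquad
Y(r,z)=\sum_po_p(r)o_p(z),
\]
and let $\E$ denote the average over all $n^2$ pairs. Then $\E U^2=D$ and
$X^2=2U+m-2$.

For $\psi\in\Psi$, the function $\psi a_j$ is odd. So
$\ip{\psi a_j}{o_p}=\ip{\psi a_j}{\beta_p}$, and this is zero because
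$\psi a_j\beta_p$ contains a second digit and has weight at most five. Therefore
\[
\E(UXY)=\sum_{\psi,j,p}\ip{\psi a_j}{o_p}^2=0 .
\]
Bessel's inequality and (\ref{A1}) give
\begin{align*}
\E Y^2&=\sum_{p,q}\ip{o_p}{o_q}^2=\sum_{p,q}\ip{o_p}{\beta_q}^2
\le\sum_p\|o_p\|^2=m,\\
\E(UY^2)&=\sum_{p,q}\sum_{\psi\in\Psi}\ip{o_po_q}{\psi}^2
\le\sum_{p,q}\|o_po_q\|^2=m^2 .
\end{align*}
It follows that $\E(X^2Y^2)\le2m^2+(m-2)m=3m^2-2m$.

Let $\Delta(r,z)$ be the indicator of $z\in\{r,\bar r\}$, so that
$\E\Delta^2=2/n$. On the support of $\Delta$ we have $U=D$ and, by (\ref{A1}),
$XY=m^2$. Applying Bessel's inequality to $\Delta$ and the two orthogonal
functions $U$ and $XY$, we get
\[
\frac2n\ge\frac{(2D/n)^2}{D}+\frac{(2m^2/n)^2}{3m^2-2m}.
\]
This is the first inequality of the proposition. The second follows from
$2m^3/(3m-2)\ge2m^2/3+4m/9$.
\end{proof}

The proof of Proposition~\ref{prop2} uses two lemmas. Fix an $\OA(n,m,2,5)$ with
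columns $a_1,\ldots,a_m$, and put $c=n/m^2$. Regard each run $z$ as a unit vector
in $\mathbb{R}^m$ with coordinates $z_j=a_j(z)/\sqrt m$. Until the end of that
proof, $\ip{\cdot}{\cdot}$ and $|\cdot|$ are the usual inner product and norm of
$\mathbb{R}^m$, and $\|\cdot\|$ is the Frobenius norm of a matrix. A \emph{half}
is the set of the $n/2$ runs having a given sign in a given column.

\begin{lem}\label{lem3}
If $Z$ is a subset of a half and $w_z$, $z\in Z$, are real numbers, then
\[
\sum_{z,z'\in Z}w_zw_{z'}\ip{z}{z'}^2\le\Bigl(c+\frac{|Z|}{m}\Bigr)\sum_{z\in Z}w_z^2 .
\]
In particular, two different runs $z,z'$ that are not negatives of each other
satisfy
\begin{equation}\label{A2}
\ip{z}{z'}^2\le c-1+2/m .
\end{equation}
\end{lem}

\begin{proof}
The left-hand side equals
\[
\frac1m\Bigl(\sum_zw_z\Bigr)^2+\frac2{m^2}\sum_{j<l}\Bigl(\sum_zw_za_j(z)a_l(z)\Bigr)^2 .
\]
The first term is at most $(|Z|/m)\sum w_z^2$. By strength five, the products
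$a_ja_l$ remain mutually orthogonal when restricted to a half, where each has sum
of squares $n/2$. So the second term is at most $c\sum w_z^2$ by Bessel's
inequality. Two runs that are not negatives of each other lie in a common half,
and giving both of them weight one yields (\ref{A2}).
\end{proof}

\begin{lem}\label{lem4}
Let $\Pi$ be an orthogonal projection of $\mathbb{R}^m$, and let $Q=\Pi Q\Pi$ be
positive semidefinite with $\|Q\|=1$. Let $Z$ be a subset of a half such that
$|\Pi z|^2\le p\le1$ for all $z\in Z$ and
$W=\sum_{z\in Z}(z^TQz)^2>0$. Then
\[
c+\frac{|Z|}{m}\ge\frac{55}{64}+\frac{15}{16}(W-p).
\]
\end{lem}

\begin{proof}
Put $w_z=z^TQz\ge0$. For $z,z'\in Z$, write $x=\ip{z}{z'}$ and
$\kappa=\ip{\Pi z}{\Pi z'}$. Then
\[
x^2=\bigl(x-\tfrac34\kappa\bigr)^2+\tfrac32\kappa(x-\kappa)+\tfrac{15}{16}\kappa^2 .
\]
Multiply by $w_zw_{z'}$ and sum over $z,z'\in Z$. Keeping only the terms with
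$z=z'$, we have $\sum w_zw_{z'}(x-3\kappa/4)^2\ge W(1-3p/4)^2$. Next,
\[
\sum w_zw_{z'}\kappa(x-\kappa)=\Bigl\|\sum_zw_z(\Pi z)(z-\Pi z)^T\Bigr\|^2\ge0 .
\]
Finally, with $M=\sum_zw_z(\Pi z)(\Pi z)^T$, we have
$\sum w_zw_{z'}\kappa^2=\|M\|^2\ge\{\operatorname{tr}(QM)\}^2=W^2$.
As $\sum w_z^2=W$, Lemma~\ref{lem3} gives
\[
c+|Z|/m\ge(1-3p/4)^2+15W/16 .
\]
It remains to note that $(1-3p/4)^2=55/64-15p/16+(3/8-3p/4)^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop2}]
In both cases $c\le1.7$ and we may assume $m\ge26$, so the right-hand side of
(\ref{A2}) is less than $0.81$. In particular no run is repeated. It therefore
suffices to show that the set $R$ of runs whose negatives are not runs is empty.
Suppose that it is not. An odd polynomial of degree at most five sums to zero
over all runs, by strength five. It also sums to zero over each pair of opposite
runs, and hence over $R$.

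(i) Take $u\in R$. By (\ref{A2}), every other run $z$ has
$\ip uz^2\le1/3+2/(3m)<9/25$. Put
\[
K(z)=\ip uz^2-\frac1m=\frac2{m^2}\sum_{j<l}a_j(u)a_l(u)a_j(z)a_l(z).
\]
Summing over all runs, we have
$\sum_zK(z)^2=2n(m-1)/m^3\le\frac83K(u)^2$ and $\sum_zK(z)^2\ip uz=0$. Thus
\[
K(u)^2=-\sum_{z\ne u}K(z)^2\ip uz<\frac35\cdot\frac53K(u)^2,
\]
which is a contradiction.

(ii) The runs in $R$ sum to zero, so there are at least two of them. Let $y$ be
the maximum of $|\ip{z}{z'}|$ over different $z,z'\in R$. Then $y\le0.9$. Put
$\delta=10^{-5}$. We shall find $\Pi$, $Q$, $Z$ and $p$ as in Lemma~\ref{lem4}
with
\begin{equation}\label{A3}
|Z|\le21\delta^{-4},\qquad W-p\ge0.9-105\delta .
\end{equation}
That lemma then gives $c+21\delta^{-4}/m\ge109/64-105\delta>1.702$, which
contradicts $c\le1.7$ for $m\ge10^{25}$.

The projection $\Pi$ will have rank at most two. By strength four,
$\sum_z\ip gz^4\le3c$ for every unit vector $g$, and so
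\begin{equation}\label{A4}
\sum_z|\Pi z|^4\le12c\le21 .
\end{equation}
We shall take $Z$ inside $R_\delta=\{z\in R:|\Pi z|\ge\delta\}$. The first
inequality in (\ref{A3}) then follows from (\ref{A4}).

\emph{Case 1: $y<1/2$.} Take $u\in R$, $\Pi=Q=uu^T$ and $p=1/4$, and write
$\xi_z=\ip uz$. Since $\sum_{z\in R}\xi_z^5=0$ and $\xi_u=1$, (\ref{A4}) gives
\[
\sum_{z\in R_\delta,\ \xi_z<0}|\xi_z|^5\ge1-21\delta .
\]
A run $z$ differs from $u$ in a fraction $(1-\xi_z)/2$ of the columns, and this
fraction is at least $3|\xi_z|/2$ when $-1/2\le\xi_z<0$. By averaging over the
columns, there is a $j$ for which $Z=\{z\in R_\delta:z_j\ne u_j\}$ satisfies
$W=\sum_{z\in Z}\xi_z^4\ge\frac32(1-21\delta)$. As $u\notin Z$, we have
$|\Pi z|^2\le p$ on $Z$, and (\ref{A3}) holds.

\emph{Case 2: $y\ge1/2$.} Take $u,v\in R$ with $\ip uv=\sigma y$, where
$\sigma=\pm1$. Let $\Pi$ project onto their span, and put
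\[
Q=\frac{uu^T+vv^T}{\sqrt{2+2y^2}},\qquad q(z)=z^TQz,\qquad p=\frac{2y^2}{1+y}.
\]
Then $\|Q\|=1$, $0\le q(z)\le|\Pi z|^2$ and $q(u)^2+q(v)^2=1+y^2$.

We first check that $|\Pi z|^2\le p$ for $z\in R\setminus\{u,v\}$. Write
$\xi=\ip zu$, $\xi'=\ip{z}{\sigma v}$ and $\tau=|\xi-\xi'|$. The vectors $u$ and
$\sigma v$ differ in a fraction $(1-y)/2$ of their coordinates, so $\tau\le1-y$.
Since $|\xi|,|\xi'|\le y$, we also have $|\xi+\xi'|\le2y-\tau$. Hence
\[
|\Pi z|^2=\frac{(\xi+\xi')^2}{2+2y}+\frac{(\xi-\xi')^2}{2-2y}
\le\frac{(2y-\tau)^2}{2+2y}+\frac{\tau^2}{2-2y}.
\]
The last expression is convex in $\tau$. It equals $p$ at $\tau=0$ and
$p-(2y-1)(1-y)/(1+y)\le p$ at $\tau=1-y$, which proves the claim.

Let $J$ be the set of the $m(1+\sigma y)/2>0$ columns in which $u$ and $v$ agree.
The number $mu_jz_j$ is $1$ if $z$ agrees with $u$ in column $j$, and $-1$
otherwise. Its average over $j\in J$ is
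\[
\ell(z)=\frac{\ip{z}{u+v}}{1+\sigma y},\qquad\mbox{and}\qquad
|\ell(z)|\le\Bigl(\frac2{1+\sigma y}\Bigr)^{1/2}|\Pi z|\le5|\Pi z| .
\]
The polynomial $q^2\ell$ is homogeneous of degree five, so it sums to zero over
$R$. By (\ref{A4}), its sum over $R\setminus R_\delta$ is at most $105\delta$ in
absolute value, and the same is therefore true of its sum over $R_\delta$. Thus
some $j\in J$ satisfies
\[
\sum_{z\in R_\delta}q(z)^2\,mu_jz_j\le105\delta .
\]
Take $Z=\{z\in R_\delta:z_j\ne u_j\}$. Both $u$ and $v$ lie in
$R_\delta\setminus Z$, so $W\ge1+y^2-105\delta$ and
\[
W-p\ge1-\frac{y^2(1-y)}{1+y}-105\delta .
\]
For $y\le2/3$, the fraction is at most $1/10$, because $y(1-y)\le1/4$ and
$y/(1+y)\le2/5$. For $y\ge2/3$, it is at most $(4/27)(3/5)<1/10$. This gives
(\ref{A3}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo2}]
Put $t=2e+1$, $D_j=\binom mj(s-1)^j$ and $c=n/(sD_e)$. We may assume $c\le2$, so
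that $n=O(m^e)$. All implied constants depend only on $s$ and $e$.

Let $\mu(\theta)=|n^{-1}\sum_r\chi_\theta(r)|^2$. For a set $\mathcal A$ of
matrices $\theta$ that is closed under negation, define the real kernel
\[
K_{\mathcal A}(r,z)=|\mathcal A|^{-1}\sum_{\theta\in\mathcal A}
\chi_\theta(r)\overline{\chi_\theta(z)},
\]
which equals $1$ when $r=z$. For a function $K$ on pairs of runs, put
$T(K)=n^{-1}\sum_{r,z}K(r,z)$. If $\theta,\theta',\ldots$ are drawn independently
and uniformly from $\mathcal A,\mathcal A',\ldots,$ then
\begin{equation}\label{A5}
T(K_{\mathcal A}K_{\mathcal A'}\cdots)=n\,\E\mu(\theta+\theta'+\cdots).
\end{equation}

Let $\mathcal A_j$ be the set of the $D_j$ matrices with exactly $j$ nonzero
entries, all of them on first digits. Let $\mathcal B$ be the set of matrices of
weight two with a single nonzero row. Write $K_j=K_{\mathcal A_j}$ and
$L=K_{\mathcal B}K_{e-1}$. Let $A(r,z)$ be the fraction of factors whose first
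digits agree in runs $r$ and $z$. Then $sA=1+(s-1)K_1$. Summing over the entry on
the first digit shows that a factor contributes to $K_{\mathcal B}(r,z)$ only if
its first digits agree. Hence $|L|\le|K_{\mathcal B}|\le A$. We need four
estimates, all based on (\ref{A5}) and Lemma~\ref{lem1}.

First, $T(K_eL)=0$, since a sum of members of $\mathcal A_e$, $\mathcal B$ and
$\mathcal A_{e-1}$ is nonzero and has weight at most $t$.

Second, $T(K_e^2)=n/D_e=sc$. If $\theta,\theta'\in\mathcal A_e$ and
$\theta''\in\mathcal A_1$ sum to zero, then the factor of $\theta''$ is among
those of $\theta$, and $\theta'$ is determined by the other two. So
$T(K_e^2K_1)\le sce/m$, and $T(K_e^2A)\le c+O(1/m)$.

Third, $T(K_1^{2e})=O(1)$. Indeed, $2e$ members of $\mathcal A_1$ can sum to zero
only if they involve at most $e$ factors, which has probability $O(m^{-e})$.

Fourth, $T(L^2)=O(1)$. To see this, we bound
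$\E\mu(\beta+\beta'+\theta+\theta')$ for $\beta,\beta'\in\mathcal B$ and
$\theta,\theta'\in\mathcal A_{e-1}$. If $\theta$ and $\theta'$ share a factor,
the sum has weight at most $4+(2e-3)=t$, and so it contributes only if it is
zero. For that, $\beta$ and $\beta'$ must have the same factor, and $\theta'$ is
determined by the other three. This case therefore contributes at most
$1/(mD_{e-1})$. Now condition on $\theta$ and $\theta'$ sharing no factor. Then
$\theta+\theta'$ is uniform on $\mathcal A_{2e-2}$. Since $e\ge2$, it has the
distribution of $\psi'+\psi$, where $\psi'$ is uniform on $\mathcal A_{e-2}$ and
$\psi$ is uniform on the $\binom{m-e+2}{e}(s-1)^e$ members of $\mathcal A_e$ that
avoid the factors of $\psi'$. The functions $\chi_\psi$, $\psi\in\mathcal A_e$,
are orthonormal, so Bessel's inequality gives
\[
\sum_{\psi\in\mathcal A_e}\mu(\beta+\beta'+\psi'+\psi)\le1 .
\]
Both cases thus contribute $O(m^{-e})$, as required.

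Define $L^2/A$ to be zero where $A=0$; note that $L=0$ there. Where
$A\ge1/(2s)$ we have $L^2/A\le2sL^2$. Where $A<1/(2s)$ we have $L^2/A\le1$ and
$|K_1|\ge1/(2s-2)$. Therefore
\[
T(L^2/A)\le2s\,T(L^2)+(2s-2)^{2e}\,T(K_1^{2e})\le C
\]
for a constant $C\ge1$. The pairs with $r=z$ contribute $1$ to each of $T(K_eL)$
and $T(K_e^2A)$. The other pairs thus contribute $-1$ to $T(K_eL)$, and the
Cauchy--Schwarz inequality on these pairs gives
\[
1\le\{T(K_e^2A)-1\}\,T(L^2/A)\le\{c-1+O(1/m)\}\,C .
\]
The theorem follows with $\varepsilon=1/(2C)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem2}]
For $k=6$, use Table~\ref{table1}. Here $\Tr(\zeta^l)=1$ exactly when, modulo 31,
\[
l\in\{0,3,5,6,9,10,11,12,13,17,18,20,21,22,24,26\}.
\]
Conditions (a) and (b) follow from this list and the identities
$\zeta^{25}+\zeta^{19}=\zeta^{15}$, $\zeta^{27}+\zeta^{23}=\zeta^2$ and
$\zeta^{19}+\zeta^7=\zeta^{30}$. For $S=a\zeta^6+b\zeta^7$ with $a,b\in\GF(2)$,
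the traces of $\lambda_\alpha S$ and $\lambda'_\alpha S$ are equal, and their
common values in the four rows are $a$, $b$, $b$ and $0$. Comparison with the
last column of the table gives (c).

For $k\ge8$, we take every $p_\alpha=1$. It suffices to find nonzero
$y_1,\ldots,y_4$ of trace zero such that, with $d_l=y_l^2+y_l$ and
$\mu_l=1/(y_l^3+y_l)$,
\begin{itemize}
\item[(I)] $d_1,\ldots,d_4$ are linearly independent;
\item[(II)] $\mu_1y_1,\ldots,\mu_4y_4$ are linearly independent modulo the span
of $\mu_1,\ldots,\mu_4$.
\end{itemize}
Indeed, by (I) some linear functional equals $1$ on every $d_l$. Let $V$ be the
intersection of its kernel with the kernel of $\Tr$, and number the cosets of $V$
from 1 to 4 in any way. Then (a) and (b) hold, and
$\lambda_\alpha=\mu_\alpha y_\alpha+\mu_\alpha$,
$\lambda'_\alpha=\mu_\alpha y_\alpha$. By (II), we can choose $S_\beta$ so that
$\Tr(\mu_\alpha S_\beta)=0$ for all $\alpha$, while
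$\Tr(\mu_\alpha y_\alpha S_\beta)$ is zero for $\alpha=\beta$ and is the
right-hand side of (c) for $\alpha\ne\beta$. This gives (c).

For $k=8$, let $\zeta^7=\zeta+1$. In the basis $1,\zeta,\ldots,\zeta^6$, the
trace of an element is its constant term. Take $y_1=\zeta$,
$y_2=\zeta^2+\zeta^4+\zeta^5+\zeta^6$, $y_3=y_1^2$ and $y_4=y_2^2$. The $d_l$ are
$\zeta+\zeta^2$, $\zeta+\zeta^3+\zeta^4$, $\zeta^2+\zeta^4$ and $\zeta+\zeta^6$,
so (I) holds. We have $\mu_1=\mu_2=\zeta^{-15}$ and $\mu_3=\mu_4=\zeta^{-30}$.
Multiplied by $\zeta^{30}$, the elements $\mu_1,\mu_3,\mu_1y_1,\ldots,\mu_4y_4$
become
\[
\zeta+\zeta^3,\quad1,\quad\zeta^2+\zeta^4,\quad\zeta+\zeta^6,\quad\zeta^2,\quad
\zeta+\zeta^2+\zeta^3+\zeta^5+\zeta^6 .
\]
These are linearly independent, so (II) holds.

For $k=10$, let $\zeta^9=\zeta+1$. Then $\zeta^{73}=1$, and the trace is again
the constant term. Take $y_1,\ldots,y_4$ to be $\zeta,\zeta^2,\zeta^4,\zeta^8$.
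The $d_l$ are $\zeta+\zeta^2$, $\zeta^2+\zeta^4$, $\zeta^4+\zeta^8$ and
$\zeta^7$, so (I) holds. Multiplied by $\zeta^{40}$, the eight elements
$\mu_ly_l$ and $\mu_ly_l+\mu_l$ become, in some order,
\begin{gather*}
1,\quad\zeta^4,\quad\zeta^{20}=\zeta^2+\zeta^4,\quad\zeta^{22}=\zeta^4+\zeta^6,\quad
\zeta^{42}=\zeta+\zeta^2+\zeta^6,\quad\zeta^{41}=1+\zeta+\zeta^5,\\
\zeta^{30}=\zeta^3+\zeta^4+\zeta^5+\zeta^6,\quad
\zeta^{33}=1+\zeta+\zeta^6+\zeta^7+\zeta^8 .
\end{gather*}
Each involves a basis element absent from the earlier ones, so (II) holds.

For $k\ge12$, choose the $y_l$ one at a time, keeping the $d_l$ independent and
keeping all the elements $\mu_l,\mu_ly_l$ independent. At each step, the span of
the earlier $\mu_l,\mu_ly_l$ has at most 63 nonzero elements. We require that
$1/(y^3+y)$, $1/(y+1)^2$ and their sum $1/(y^2+y)$ lie outside this span, and
that $y^2+y$ lie outside the span of the earlier $d_l$. This excludes at most
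$(3+1+2)\cdot63+16=394$ values of $y$, including $0$ and $1$. There are at least
$1024$ elements of trace zero, so a choice is always available.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo3}]
Write $\iota=\sqrt{-1}$. As $\varphi$ ranges over the runs,
$g\mapsto\iota^{\varphi(g)}$ ranges over all characters of $\Gamma$. So
$\iota^{\varphi(g)}$ has mean zero for every $g\ne0$. Since
$G_\nu(x+2)=-G_\nu(x)$, the column $[g]_\nu$ is a linear combination of
$\iota^{\varphi(g)}$ and $\iota^{\varphi(-g)}$. A product of columns
$[g]_\nu[g']_{\nu'}\cdots$ therefore has mean zero whenever no signed sum
$\pm g\pm g'\pm\cdots$ vanishes. We also have
\begin{equation}\label{A6}
[g]_1[g]_2=\iota^{\varphi(2g)},\qquad
[\rho(C)]_1=\iota^{\varphi(\rho(C))},\qquad 2(1,x,S,\eta)=(2,0,x^2,0).
\end{equation}

We begin by computing signed sums of elements $(1,x_l,S_l,\eta_l)$, using
$-(1,x,S,\eta)=(-1,x,S+x^2,\eta)$. Put
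\[
\Phi(d,u)=\{du,\ du+d^2,\ du+u^2,\ du+d^2+u^2\}.
\]
\begin{itemize}
\item[(S2)] If a signed sum of two such elements has its first two coordinates
zero, then $x_1=x_2$ and its third coordinate is $S_1+S_2$.
\item[(S4)] If a signed sum of four such elements has its first two coordinates
zero, then $x_1+\cdots+x_4=0$ and its third coordinate lies in
$S_1+\cdots+S_4+\Phi(d,u)$, where $d=x_1+x_2$ and $u=x_1+x_3$.
\end{itemize}
In (S2) the signs must be opposite, and the claim is immediate. In (S4) the
number of minus signs must be even. The third coordinate is
$\sum S_l+\sum_{l<l'}x_lx_{l'}$ plus the sum of $x_l^2$ over the terms with a
minus sign. Here $\sum_{l<l'}x_lx_{l'}=du+d^2+u^2$, and the last sum is one of
$0$, $d^2$, $u^2$ and $d^2+u^2$. This proves (S4).

Since $k-1$ is odd, $d^2+du+u^2=0$ only for $d=u=0$. Hence
\begin{equation}\label{A7}
0\notin\Phi(d,u)\qquad\mbox{if }du(d+u)\ne0 .
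\end{equation}
Fix a coset $\alpha$, and drop it from the subscripts for a moment. By (b),
$\Tr(\lambda d^2)=\Tr(\lambda'd^2)=0$, and for every $u\in F$,
\[
\Tr(\lambda du)=\Tr(pu),\qquad
\Tr\{\lambda'(du+u^2)\}=\Tr\{(y^2+y)u/d\}=\Tr(pu).
\]
So each $S\in\Phi(d_\alpha,u)$ has $\Tr(\lambda_\alpha S)=\Tr(p_\alpha u)$ or
$\Tr(\lambda'_\alpha S)=\Tr(p_\alpha u)$. In view of (\ref{eq4}), this gives
\begin{equation}\label{A8}
C_\alpha\notin\Phi(d_\alpha,u)\qquad\mbox{for all }u\in V .
\end{equation}
Moreover,
\begin{equation}\label{A9}
S_\alpha+S_\beta\notin\Phi(d_\alpha,\,i+d_\alpha+j+d_\beta)
\qquad\mbox{for }i\in\alpha,\ j\in\beta,\ i\ne j .
\end{equation}
For $\alpha\ne\beta$, this follows in the same way from (c). For $\alpha=\beta$,
it follows from (\ref{A7}), because $0\ne i+j\in V$ and $d_\alpha\notin V$.

Now take a nonempty set of digits from (\ref{eq5}) of weight at most five. By
Lemma~\ref{lem1}, we must show that their product has mean zero. Let the set
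contain $n_1$ first digits and $n_2$ second digits. If $n_2$ is odd, the last
coordinate of every signed sum is nonzero. If $n_1+n_2$ is odd, so is the first
coordinate. We may therefore assume that $n_1$ and $n_2$ are even, and then $n_2$
is $0$ or $2$. Digits beyond the second come from at most one factor. Their
product is $[\rho(C)]_1$ for some $C$, and $C\ne0$ exactly when there are such
digits.

\emph{Case 1: $n_2=0$ and $C\ne0$.} Then $n_1\le3$, so $n_1$ is $0$ or $2$. By
(S2), any signed sum with its first two coordinates zero has third coordinate
$C\ne0$.

\emph{Case 2: $n_2=0$ and $C=0$.} The set consists of two or four digits
$[g_i]_\nu$. If their indices $i$ are all distinct, no signed sum vanishes, by
(S2), or by (S4) and (\ref{A7}). Otherwise, the second coordinate of a signed sum
is zero only if the indices are $i,i$, or are $i,i,j,j$ with $i\ne j$. By
(\ref{A6}), the product is then $\iota^{\varphi(g)}$ with $g=(2,0,i^2,0)$ or
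$g=(0,0,i^2+j^2,0)$, and in both cases $g\ne0$.

In the remaining cases $n_2=2$. Let the two second digits belong to the factors
$(i,\nu)$ and $(j,\nu')$, where $i\in\alpha$ and $j\in\beta$.

\emph{Case 3: $n_2=2$ and $C=0$.} At most one further factor is involved, so
$n_1$ is $0$ or $2$. If $n_1=2$, we may assume by symmetry that the first digits
are those of $(i,\nu)$ and of some other factor $(l,\nu'')$.

Suppose that $i\ne j$, and put $u=i+d_\alpha+j+d_\beta$. If $n_1=0$, a vanishing
signed sum of $w_i,w_j$ requires $u=0$ and $S_\alpha+S_\beta=0$, by (S2). If
$n_1=2$, a vanishing signed sum of $w_i,g_i,w_j,g_l$ requires
$S_\alpha+S_\beta\in\Phi(d_\alpha,u)$, by (S4). Both are excluded by (\ref{A9}).

Suppose that $i=j$. If $n_1=0$, the product is $\iota^{\varphi(2w_i)}$, and
$2w_i\ne0$. If $n_1=2$ and $l\ne i$, every signed sum has second coordinate
$i+l\ne0$. If $n_1=2$ and $l=i$, the product is $\iota^{\varphi(g)}$ with
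$g=2w_i+2g_i=(0,0,d_\alpha^2,0)\ne0$.

\emph{Case 4: $n_2=2$ and $C\ne0$.} One of the two factors, say $(i,\nu)$, has
weight three, the other has weight two, and no further factor is involved. Thus
$C=C_\alpha$. If $n_1=0$, a vanishing signed sum requires
$C_\alpha=S_\alpha+S_\beta$ by (S2), contrary to (\ref{eq4}). If $n_1=2$, the
elements concerned are $w_i,g_i,w_j,g_j$ and $\rho(C_\alpha)$. Every signed sum
has second coordinate $d_\alpha+d_\beta$, which by (a) is zero only if
$\alpha=\beta$. In that event $i+j\in V$, and by (S4) a vanishing signed sum
requires $C_\alpha\in\Phi(d_\alpha,i+j)$, contrary to (\ref{A8}).

The product has mean zero in every case, so (\ref{eq5}) defines an
$\SOA(2^{2k+1},2^k,32,5)$.
\end{proof}

\end{document}
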